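# Lost Models in Interior Point Alternating Minimization, and the Barrier Needed to Keep Them

Claude

*Autonomous unpublished manuscript*

**Abstract**

Interior point (IP) training of multiple models gives every model a positive share of every sample. This paper asks whether the models still hold data once the barrier has been driven to zero. For the classification loss with $N$ samples in $\mathbb R^R$, the standard logarithmic barrier keeps all of them if $R\le 2$. If $R=3$, it can lose all but $O(\log M)$ of $M$ models, even when started at a global minimizer of the barrier problem. One redundant constraint per model repairs this in every dimension, with self-concordance parameter $NR/2$ per model. This value is shown to be asymptotically optimal, constant included, among all self-concordant barriers applied model by model. For networks of linear regressors without intercepts, no self-concordant barrier suffices.

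## 1 Introduction

Suppose that $N$ samples with probabilities $p_j>0$ are to be shared among $M\ge2$ models with parameters $\Theta=(\theta_1,\dots,\theta_M)$. Let $d_j(\theta)$ be the loss on sample $j$, and let $x_{jm}=p_jQ(m|j)$ be the probability of drawing sample $j$ and assigning it to model $m$.

**Problem 1**

$$\begin{aligned}\textit{minimize:}&\quad \bar d(x,\Theta)=\textstyle\sum_{j,m}x_{jm}d_j(\theta_m)\\ \textit{with respect to:}&\quad x,\Theta\\ \textit{subject to:}&\quad \textstyle\sum_m x_{jm}=p_j,\quad x\ge0\end{aligned}$$

Szymanski and Lemmon [1] attack this problem by alternating path-following steps [2] in $x$ with damped least squares steps in $\Theta$. Their update requires each mass $q_m=\sum_jx_{jm}$ to be nonzero. Their convergence analysis requires $1/q_m$ to stay bounded near the central path [1, Lemma 8]. The barrier guarantees the first property. This paper determines when it guarantees the second, and what it costs to enforce it.

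The role of the dimension can be seen informally. Take $d_j(\omega)=\|z_j-\omega\|^2$, and let $\mu_j$ be the best loss that the other models achieve on sample $j$. A nearly empty model descends the potential $\sum_j\log(\|z_j-\omega\|^2-\mu_j)$. In the plane this potential is superharmonic, so, as in Earnshaw's theorem [3], the model has no stable resting place. In three dimensions it can be trapped.

General barrier theory does not settle the question. Local minimizers of a barrier function can converge to points that are not local minima [4], and recent results for polynomial problems identify the limits only as critical points [5]. Li, Metel and Takeda [6] obtain local minima of the $k$-means objective by adding discrete repairs for ties and empty clusters to Lloyd's algorithm. Here the barrier alone does that work.

The closest stability results concern the state in which all means coincide. It has been analyzed for deterministic annealing [7] and for fuzzy $c$-means [8], where it attracts the iteration in high dimensions [9]. Those studies fix the form of the regularizer. The present results cover the loss of any subset of the models and optimize over the barrier.

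The repair used below is a familiar one. It is a symmetric Dirichlet penalty on the masses, related to conscience learning [10] and load balancing [11]. The contribution is its exact critical weight, together with a proof that no other per-model barrier does asymptotically better. The geometry of the orthant forces only a parameter of $N$ [12]. Keeping the models forces $(1-o(1))NR/2$.

Section 2 states the question precisely, and Section 3 introduces the modified barrier. Section 4 proves the upper and lower bounds. Section 5 gives two examples of failure, and Section 6 summarizes.

## 2 Problem Statement

### 2.1 Losses

Each $d_j$ is nonnegative, convex and $C^2$. Write $d_{jm}=d_j(\theta_m)$. For inputs $z_j\in\mathbb R^R$ and outputs $y_j\in\mathbb R$, the *classification loss* is $\|z_j-\omega\|^2$ and the *output loss* is $(y_j-\phi^Tz_j)^2$. After rescaling the data, the *network loss* of [1] is their sum.

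A *translation loss of dimension* $D$ has the form $d_j=\|r_j(\theta)\|^2$, where the $r_j$ are affine maps into $\mathbb R^D$ and, for every $b\in\mathbb R^D$, some parameter shift $u$ gives $r_j(\theta+u)=r_j(\theta)-b$ for all $j$. The classification loss has $D=R$. The network loss has $D=R+1$ once each regressor is given an intercept.

### 2.2 Barriers

A *$\vartheta$-barrier* for an open convex set is a convex $C^3$ function $f$ that tends to infinity at the boundary and satisfies

$$|D^3f(w)[v,v,v]|\le2\|v\|_w^3,\qquad (\nabla f(w)^Tv)^2\le\vartheta\|v\|_w^2,$$

where $\|v\|_w^2=v^T\nabla^2f(w)v$. Three standard properties of these self-concordant barriers are used [12].

- **(B1)** If $\|v\|_w<1$, then $w+v$ is in the domain.
- **(B2)** $\nabla f(w)^T(w'-w)\le\vartheta$ for all $w'$ in the closure of the domain.
- **(B3)** If the ray from $w$ in direction $v$ stays in the domain, then $\|v\|_w\le-\nabla f(w)^Tv$.

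Let $\psi$ be a $\vartheta$-barrier for the positive orthant of $\mathbb R^N$. With $s=-\nabla\psi(w)$ and $H=\nabla^2\psi(w)^{-1}$, these properties give

$$H_{jj}\le w_j^2,\qquad w_js_j\ge1,\qquad \textstyle\sum_jw_js_j\le\vartheta. \tag{1}$$

The associated *per-model barrier* is $B(x)=\sum_m\psi(x_{1m},\dots,x_{Nm})$. The barrier of [1] has $\psi(w)=-\sum_j\log w_j$ and $\vartheta=N$.

### 2.3 Problem formulation

Define

$$F_\alpha(x,\Theta)=\alpha\bar d(x,\Theta)+B(x),\qquad G_\alpha(\Theta)=\min_xF_\alpha(x,\Theta).$$

A *stable central point* is a local minimizer of $F_\alpha$ over feasible $(x,\Theta)$. Stationarity alone is too weak a notion, since identical models with uniform assignments give a stationary point for every $\alpha$. An *endpoint* is a limit of stable central points along a sequence $\alpha\to\infty$. An endpoint *loses a model* if some $q_m$ is zero while $\bar d>0$.

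**Problem 2** *Take the classification loss and $p_j=1/N$. Find the infimum $\vartheta^*(N,R)$ of the parameters of barriers $\psi$ under which no endpoint loses a model, for any $M$ and any $N$ points in $\mathbb R^R$.*

## 3 Training with a Balanced Barrier

### 3.1 Barrier and algorithm

For $K\ge0$, attach weight $K$ to each redundant constraint $q_m\ge0$:

$$\psi_K(w)=-\sum_j\log w_j-K\log\sum_jw_j,\qquad B_K(x)=-\sum_{j,m}\log x_{jm}-K\sum_m\log q_m .$$

**Lemma 1** *$\psi_K$ is an $(N+K)$-barrier.*

**Proof:** Put $t_j=v_j/w_j$ and $\bar t=\sum v_j/\sum w_j$. The first three derivatives along $v$ are $-(\sum t_j+K\bar t)$, $\sum t_j^2+K\bar t^2$ and $-2(\sum t_j^3+K\bar t^3)$. The bound on the third follows from $|\bar t|\le\max|t_j|\le\|v\|_w$. The bound on the first is the Cauchy–Schwarz inequality. □

The hybrid method takes the following form for a general barrier. For $B_0$, the Newton decrement is the proximity measure $\delta$ that the step rules of [1] are designed to keep below $1/2$.

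**Algorithm 1** Given $\Theta$ and $\alpha$, repeat:

1. Increase $\alpha$, following any schedule that tends to infinity.
2. *Q-update:* find a feasible $x>0$ at which the Newton decrement of $F_\alpha(\cdot,\Theta)$ is at most $1/2$.
3. *$\Theta$-update:* replace $\Theta$ by any convex combination of $\Theta$ and a minimizer of $\bar d(x,\cdot)$.

### 3.2 Optimality conditions

Let $o(j)$ be a model with the largest share of sample $j$, so that $x_{j,o(j)}\ge p_j/M$.

**Lemma 2** *At a stable central point for $B_K$, $\Theta$ minimizes $\bar d(x,\cdot)$, and*

$$\alpha(d_{jm}-d_{j,o(j)})=\frac1{x_{jm}}+\frac K{q_m}-\beta_j,\qquad 0<\beta_j\le\frac{(1+K)M}{p_j}. \tag{2}$$

*Suppose model $m$ has $\epsilon=Mq_m/p_{\min}<1$. Put $\pi_j=x_{jm}/q_m$ and $\rho=(1+K)\epsilon^2$. Then, for every parameter direction $u$ and every $v\in\mathbb R^N$,*

$$\alpha\sum_jx_{jm}\big(u^T\nabla^2d_j(\theta_m)u+2v_j\nabla d_j(\theta_m)^Tu\big)+(1+\rho)\big(\|v\|^2+K(\pi^Tv)^2\big)\ge0. \tag{3}$$

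**Proof:** The first claim follows from convexity in $\Theta$. Equation (2) is stationarity in $x$, with $\beta_j=1/x_{j,o(j)}+K/q_{o(j)}$.

If $\epsilon<1$, then $m\ne o(j)$ and $x_{jm}\le\epsilon x_{j,o(j)}$ for all $j$. Move $\theta_m$ by $tu$, and transfer $tx_{jm}v_j$ of each sample $j$ from model $o(j)$ to model $m$. The second derivative of $F_\alpha$ at $t=0$ is nonnegative. It equals the left side of (3) with $\rho=0$, plus

$$\sum_j\Big(\frac{x_{jm}v_j}{x_{j,o(j)}}\Big)^2+K\sum_{m'\ne m}\Big(\frac{\sum_{j:\,o(j)=m'}x_{jm}v_j}{q_{m'}}\Big)^2 .$$

The last ratio is at most $\epsilon\max_{o(j)=m'}|v_j|$ in absolute value. The added terms therefore total at most $\rho\|v\|^2$. □

## 4 Theoretical Analysis

This section describes the endpoints of $B_K$ and finds the weight $K$ that keeps every model. It then shows that other per-model barriers cannot do better.

### 4.1 Convergence properties

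#### 4.1.1 Nature of the endpoints

Let $h(x)=\min_\Theta\bar d(x,\Theta)$. For the classification loss, $h$ is the concave form of the $k$-means objective, and its local minima are the "C-local" solutions of [6]. The first result shows that losing a model is the only way to miss one. Its counting step adapts a standard argument for monotone complementarity problems [13].

**Theorem 3** *Let $(x^*,\Theta^*)$ be an endpoint for $B_K$, and put $g_{jm}=d^*_{jm}-\min_{m'}d^*_{jm'}$. Then $g_{jm}>0$ exactly when $x^*_{jm}=0$, and $(x^*,\Theta^*)$ is a local minimum of Problem 1. For the classification loss, $x^*$ is a local minimum of $h$ if and only if no model is lost.*

**Proof:** Pass to a subsequence on which every $o(j)$ is constant. Dividing (2) by $\alpha$ shows that $g_{jm}=0$ whenever $x^*_{jm}>0$. Let $n_0$ count the zeros of $x^*$, let $n_+$ count the positive $g_{jm}$, and let $M_0$ count the empty models.

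Since $\Theta$ minimizes $\bar d(x,\cdot)$ and $\Theta^*$ minimizes $\bar d(x^*,\cdot)$,

$$\alpha\sum_{j,m} d_{jm}(x_{jm}-x^*_{jm})\le\alpha\sum_{j,m} d^*_{jm}(x_{jm}-x^*_{jm})=\alpha\sum_{j,m} g_{jm}x_{jm}.$$

By (2), the left side equals

$$\sum_{j,m}(1-x^*_{jm}/x_{jm})+K\sum_m(1-q_m^*/q_m),$$

which tends to $n_0+KM_0$. Also by (2), each positive term on the right is at most $1+Kx_{jm}/q_m+o(1)$. In these terms $x_{jm}/q_m\to0$ unless model $m$ is empty. The right side is thus at most $n_++KM_0+o(1)$. Hence $n_0\le n_+$, which proves the first claim.

Call sample $j$ *shared* if $x^*_{jm},x^*_{jm'}>0$ for some $m\ne m'$. Transfer mass $t$ of such a sample from $m'$ to $m$, and move $\theta_m$ by $tu$. The second derivative of the barrier stays bounded as $\alpha\to\infty$, so

$$2\nabla d_j(\theta_m^*)^Tu+\sum_ix^*_{im}u^T\nabla^2d_i(\theta^*_m)u\ge0\quad\text{for all }u.$$

Therefore $\nabla d_j(\theta_m^*)=0$, and a shared sample already has its least possible loss.

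It follows that each $\theta_m^*$ also minimizes the total loss of its unshared samples. For $\Theta$ near $\Theta^*$, each unshared sample keeps its unique best model. Thus

$$\bar d(x,\Theta)\ge\sum_jp_j\min_md_j(\theta_m)\ge\bar d(x^*,\Theta^*).$$

Now take the classification loss. If no model is empty, the centroids are continuous at $x^*$, so $x^*$ is a local minimum of $h$. If $\bar d=0$, it is a global minimum. If a model is lost, giving it any small part of a sample with positive loss decreases $h$. □

#### 4.1.2 Selection of the weight

The critical weight comes from the following inequality.

**Lemma 4** *Let $\pi_j>0$ sum to one. Let $\xi_1,\dots,\xi_N\in\mathbb R^D$ satisfy $\sum\pi_j\xi_j=0$ and $\|\xi_j\|^2\ge K+1/\pi_j$. Then*

$$J(\pi,\xi):=\min_{c\in\mathbb R^D}\Big\{\|c\|^2+\sum_j\pi_j^2\|\xi_j-\sqrt K\,c\|^2\Big\}\ge1+\frac KN .$$

*The inequality is strict if $\|\xi_j\|^2>K+1/\pi_j$ for some $j$.*

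**Proof:** Suppose first that $\|c\|<1$. Then

$$\|\xi_j-\sqrt Kc\|^2-(\sqrt K-c^T\xi_j)^2\ge(1-\|c\|^2)(\|\xi_j\|^2-K)\ge\frac{1-\|c\|^2}{\pi_j}.$$

The $N$ numbers $\pi_j(\sqrt K-c^T\xi_j)$ sum to $\sqrt K$, so their squares sum to at least $K/N$. Multiplying the display by $\pi_j^2$ and summing gives the bound and its strict form.

Suppose next that $\|c\|\ge1$. The vectors $\pi_j(\xi_j-\sqrt Kc)$ sum to $-\sqrt Kc$, so the expression is at least $\|c\|^2(1+K/N)$. The value $1+K/N$ would require $\|c\|=1$ and $\xi_j=\sqrt Kc\,(1-1/(N\pi_j))$ for all $j$. An index with $\pi_j\ge1/N$ would then have $\|\xi_j\|^2\le K$, which is impossible. □

**Theorem 5** *Use the barrier $B_K$, with arbitrary data, probabilities and $M$.*

*(a) For a translation loss of dimension $D$ and $K\ge N(D/2-1)$, no endpoint loses a model.*

*(b) For the same loss and $K=N(D-1)$, every stable central point, at every $\alpha$, satisfies*

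$$q_m\ge\frac{p_{\min}}{M(1+\sqrt{K+2})}\quad\text{for all } m.$$

*(c) For the output loss with some $z_j\neq0$, the bound in (b) holds with $K=0$, in every dimension.*

**Proof:** Fix a model with $\epsilon<1$ in Lemma 2, and write $q=q_m$. For a translation loss, put $\xi_j=\sqrt{\alpha q}\,r_j(\theta_m)$. Stationarity in $\theta_m$ gives $\sum\pi_j\xi_j=0$, and (2) gives

$$\|\xi_j\|^2=K+1/\pi_j+\alpha q\,d_{j,o(j)}-q\beta_j\ge(1-\epsilon)(K+1/\pi_j). \tag{4}$$

Let $b$ be a unit vector, and choose $u$ to shift every residual by $-b/\sqrt{\alpha q}$. With $a_j=\pi_jb^T\xi_j$, inequality (3) becomes

$$2-4a^Tv+(1+\rho)v^T(I+K\pi\pi^T)v\ge0.$$

Minimizing over $v$ yields

$$\frac{1+\rho}2\ge a^T(I+K\pi\pi^T)^{-1}a=\min_{t\in\mathbb R}\big\{t^2+\|a-\sqrt K\,t\pi\|^2\big\}.$$

Summing over an orthonormal basis of vectors $b$ gives

$$J(\pi,\xi)\le(1+\rho)D/2. \tag{5}$$

(a) Suppose $q\to0$ on the way to an endpoint. By (2),

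$$\alpha q\,(g_{jm}+o(1))=K+1/\pi_j-o(1),$$

and all $g_{jm}$ are positive by Theorem 3. An index with $\pi_j\ge1/N$ shows that $\alpha q$ is bounded above and away from zero. Every $\pi_j$ is then bounded away from zero.

Along a subsequence, $\alpha q\to\tau>0$ and $(\pi,\xi)$ converges. The limit satisfies $\|\xi_j\|^2=K+1/\pi_j+\tau d^*_{j,o(j)}$ and $J\le D/2\le1+K/N$. The strict form of Lemma 4 forces $d^*_{j,o(j)}=0$ for all $j$. Thus $\bar d=0$.

(b) The function $J$ is homogeneous of degree two in $\xi$. Lemma 4, (4) and (5) therefore give $2(1-\epsilon)\le1+(1+K)\epsilon^2$. Hence $\epsilon\ge1/(1+\sqrt{K+2})$. This also holds trivially if $\epsilon\ge1$.

(c) Minimizing (3) over $v$ gives

$$\sum_jx_{jm}(z_j^Tu)^2\Big(1-\frac{2\alpha x_{jm}d_{jm}}{1+\epsilon^2}\Big)\ge0.$$

By (2), $\alpha x_{jm}d_{jm}\ge1-\epsilon$. Taking $u$ to be a nonzero $z_j$ gives $2(1-\epsilon)\le1+\epsilon^2$, as required. □

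In particular, the unmodified barrier keeps every classification model when $R\le2$.

### 4.2 Lower bounds on the barrier parameter

Take the classification loss, $p_j=1/N$, and any $\vartheta$-barrier $\psi$. Nearly empty models see only the behavior of $\psi$ near the origin, so consider the $\vartheta$-barriers

$$\psi^{\alpha}(w)=\psi(w/\alpha)-\psi(\mathbf 1/\alpha).$$

By (1), (B3) and self-concordance, their first three derivatives are bounded on compact sets, uniformly in $\alpha$. Along some sequence $\alpha\to\infty$ they converge locally in $C^2$ to a function $\psi^\infty$. This function has a positive definite Hessian and satisfies (1). In this subsection, $\alpha$ runs along that sequence, and $s,H$ refer to $\psi^\infty$.

**Lemma 6** *Let $w>0$. Let $z_1,\dots,z_N\in\mathbb R^R$, the rows of a matrix $Z$, take $k<N$ distinct values and satisfy*

$$\|z_j\|^2=s_j(w),\qquad\sum_jw_jz_j=0,\qquad 2Z^TH(w)Z\prec\Big(\sum_jw_j\Big)I. \tag{6}$$

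*Then, for every $M>k$, each sufficiently close set of distinct samples has an endpoint with $\bar d>0$ and only $k$ nonempty models.*

**Proof:** For $g>0$, put $U_\alpha(g)=\min_{w'}\{g^Tw'+\psi^\alpha(w')\}$, and define $U_\infty$ likewise. By (1), the minimizers satisfy $1/g_j\le w'_j\le\vartheta/g_j$, so $U_\alpha\to U_\infty$ locally uniformly. The function $U_\infty$ is $C^2$, with gradient $w$ and Hessian $-H(w)$ at $s(w)$.

Cluster the samples according to their $k$ unperturbed values. Let $\Omega^*$ list the cluster centroids. For a list $\Omega$ of $k$ means, let $\mu_j(\Omega)$ be the least squared distance from $z_j$ to a member of $\Omega$. Define

$$g_j(\omega,\Omega)=\|z_j-\omega\|^2-\mu_j(\Omega),\qquad V(\omega)=U_\infty(g(\omega,\Omega^*)).$$

For the unperturbed data, (6) gives $\nabla V(0)=0$ and $\nabla^2V(0)=2(\sum w_j)I-4Z^THZ\succ0$. For nearby data there is therefore a closed ball $\mathcal B$ on which $g(\cdot,\Omega^*)>0$ and $V$ has a unique minimizer $\bar\omega$, lying in the interior. Choose a closed ball $\mathcal A$ about $\Omega^*$ so small that the nearest-mean partition is unchanged and $g>0$ on $\mathcal B\times\mathcal A$.

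Let $\Gamma_\alpha(\Omega,b)$ be the minimum of the terms of $F_\alpha$ belonging to the first $k$ models, subject to $\sum_{m\le k}x_{jm}=b_j>0$. At the minimizer,

$$\partial\Gamma_\alpha/\partial b_j=\alpha d_{jm}+\partial_j\psi(x_{\cdot m})\quad\text{for every }m\le k.$$

Apply this to the nearest model and to one with $x_{jm}\ge b_j/k$. By (1),

$$\alpha\mu_j-k\vartheta/b_j\le\partial\Gamma_\alpha/\partial b_j\le\alpha\mu_j .$$

Thus, for $0\le t<p$,

$$\Gamma_\alpha(\Omega,p-t)=\Gamma_\alpha(\Omega,p)-\alpha\mu^Tt+E,$$

where $E\ge0$, and $E=O(\|t\|)$ uniformly in $\alpha$ when $t\le p/2$.

Take $t_j=\sum_{m>k}x_{jm}$. Dropping $E$ and the constraint $t<p$ bounds $G_\alpha$ from below. Substituting the resulting minimizers, which are $O(1/\alpha)$, bounds it from above. Uniformly on $\mathcal A\times\mathcal B^{M-k}$,

$$G_\alpha(\Theta)=\Gamma_\alpha(\Omega,p)+\sum_{m>k}U_\alpha(g(\omega_m,\Omega))+(M-k)\psi(\mathbf1/\alpha)+O(1/\alpha). \tag{7}$$

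Minimize $G_\alpha$ over this compact set. The barrier is bounded below on the polytope and finite in its relative interior, so $G_\alpha/\alpha\to\sum_jp_j\mu_j(\Omega)$ uniformly. The minimizing $\Omega$ therefore tends to $\Omega^*$.

Replacing the remaining means by $\bar\omega$ in (7) shows that $\sum_{m>k}V(\omega_m)\le(M-k)V(\bar\omega)+o(1)$. These means therefore tend to $\bar\omega$. The minimizers are eventually interior and give stable central points. Their assignments converge to the $k$-cluster partition, whose cost is positive because some cluster contains two distinct samples. □

**Theorem 7** *Let $N>R+1$ be a multiple of $R+1$, and let $M\ge R+2$. Suppose that either*

- *$\psi=\psi_K$ with $K<N(R/2-1)$, or*
- *$\psi$ is symmetric in its arguments and $\vartheta\le(N-1)R/2$.*

*Then, on a nonempty open set of data, some endpoint loses all but $R+1$ models.*

**Proof:** Take $w=\mathbf 1$. By symmetry, all $s_j$ have a common value $\bar s\le\vartheta/N$, and $H$ acts on $\mathbf 1^\perp$ as a scalar $\lambda$. Distribute the samples equally over the vertices of a centered regular simplex of radius $\sqrt{\bar s}$. Then $Z^THZ=(\lambda\bar sN/R)I$, so (6) reduces to $\lambda\bar s<R/2$.

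For $\psi_K$, $\lambda=1$ and $\bar s=1+K/N$. In the second case, $(N-1)\lambda<\operatorname{tr}H\le N$, so $\lambda\bar s<\vartheta/(N-1)$. Lemma 6 applies in both cases. □

The weight in Theorem 5(a) is therefore exact for the classification loss. Without symmetry, the trap must be fitted to the barrier. This uses a balancing lemma.

**Lemma 8** *Fix $R$ and $C$. There is a sequence $\eta_N\to0$ with the following property. Take at most $N$ pairs $(a_j,b_j)$ of vectors of norm at most $C$, with $a_j$ in any Euclidean space and $b_j\in\mathbb R^R$. Then some signs $\sigma_j$ satisfy*

$$\Big\|\sum\sigma_ja_j\Big\|^2\le\sum\|a_j\|^2+\eta_NN,\qquad\Big\|\sum\sigma_jb_j\Big\|^2\le\eta_NN.$$

**Proof:** Fix $\eta\in(0,1)$ and an even integer $t\ge1/\eta$. Partition the ball of radius $C$ in $\mathbb R^R$ into finitely many cells of diameter at most $\eta$. Group the indices whose $b_j$ lie in a common cell into blocks of size $t$. This leaves $O_\eta(1)$ indices.

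Give the leftover indices independent random signs. Independently in each block, give a random half the sign $+1$ and the other half $-1$. In a block with mean $\bar a$,

$$\mathbb E\Big\|\sum\sigma_ja_j\Big\|^2=\frac t{t-1}\sum\|a_j-\bar a\|^2,$$

and the same identity holds for the $b_j$. Summing over blocks gives

$$\mathbb E\Big[\Big\|\sum\sigma_ja_j\Big\|^2+\frac1\eta\Big\|\sum\sigma_jb_j\Big\|^2\Big]\le\sum\|a_j\|^2+O(\eta N)+O_\eta(1).$$

Some outcome satisfies this bound. Both claims then hold with error $O(\eta N)+O_\eta(1)$. Let $\eta$ tend to zero slowly with $N$. □

**Theorem 9** *For every fixed $R\ge2$, as $N\to\infty$,*

$$(1-o(1))\,\frac{NR}2\le\vartheta^*(N,R)\le\frac{NR}2 .$$

**Proof:** The upper bound follows from Lemma 1 and Theorem 5(a). For the lower bound, fix $\kappa<R/2$ and suppose $\vartheta\le\kappa N$. Fix $W\ge1$ with $2\kappa/R+\kappa/W<1$. It suffices to satisfy (6), with $z_1=z_2$, for all large $N$. All error terms below are uniform in $\psi$.

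*Choice of $w$.* Let $\tilde\psi(w_3,\dots,w_N)$ be the minimum of $\psi^\infty$ subject to $w_1+w_2=1/\vartheta$. By (1), it is attained at an interior point, where $s_1=s_2$. By the implicit function theorem, $\tilde\psi$ is $C^1$ with partial derivatives $-s_j$. Choose $w$ by maximizing

$$\tilde\psi(w_3,\dots,w_N)+W\sum_{j\ge3}\log w_j\quad\text{over }[1/\vartheta,1]^{N-2}.$$

For $j\ge3$, optimality gives $w_js_j\le W$ if $w_j>1/\vartheta$, and $w_js_j\ge W$ if $w_j<1$. Put $f_j=w_j\sqrt{s_j}$. Together with (1), these conditions imply:

- $f_j^2\le W$ for all $j$, and $\sum f_j^2\le\vartheta$;
- at least $N-2-\vartheta/W$ indices have $w_j=1$, and these have $f_j\ge1$.

By (1), $H_{ij}=w_iw_jv_i^Tv_j$ for some vectors with $\|v_j\|\le1$. Set $z_j=\sqrt{s_j}\,e_j$, with unit vectors $e_j\in\mathbb R^R$ still to be chosen, and put $S=\sum_jf_jv_je_j^T$. In terms of the operator norm, (6) becomes

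$$\sum_jf_je_j=0,\qquad 2\|S\|^2<\sum_jw_j. \tag{8}$$

*Choice of directions.* Take $\eta_N$ from Lemma 8 with $C=\sqrt{RW}$. Set aside indices $1,2$ and a reserve of

$$\big\lceil\sqrt{R\eta_NN}+\sqrt W+1\big\rceil=o(\sqrt N)$$

indices with $w_j=1$. Greedily divide the rest into $R$ groups, each with $\sum f_j^2\le\vartheta/R+W$.

In group $i$, let $e_j$ be $\sigma_j$ times the $i$th coordinate vector. This group contributes $u_i=\sum\sigma_jf_jv_j$ to column $i$ of $S$. Choose the signs one group at a time by Lemma 8. Take $a_j=f_jv_j$, and let $b_j$ list $f_j$ and the components of $a_j$ along each nonzero earlier $u_{i'}$, padded with zeros. This gives

$$\|u_i\|^2\le\vartheta/R+o(N),\qquad u_i^Tu_{i'}=o(N)\quad(i\ne i').$$

It also gives $\|\sum f_je_j\|\le\sqrt{R\eta_NN}$, where the sum runs over all the groups.

Choose $e_1=e_2$ arbitrarily. Since $s_1=s_2$ and $(w_1+w_2)s_1\le\vartheta$, this adds at most $f_1+f_2\le1$ to the imbalance. Among the length of the imbalance and the reserve lengths $f_j\in[1,\sqrt W]$, none exceeds the sum of the others. They therefore form a closed planar polygon, and the reserve directions can be chosen so that $\sum_jf_je_j=0$ exactly.

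The indices set aside change $S$ by $o(\sqrt N)$ in norm. Thus $2\|S\|^2\le(2\kappa/R)N+o(N)$, whereas $\sum w_j\ge(1-\kappa/W)N-2$. The choice of $W$ gives (8) for large $N$. □

### 4.3 Complexity

For $D\ge2$ and the critical weight, $B_K$ has total parameter $nD/2$, where $n=MN$. The standard small-step schedule therefore uses $O(\sqrt{nD}\,L)$ values of $\alpha$ to increase it by a factor $2^L$, in place of $O(\sqrt n\,L)$. By Theorem 9, another per-model barrier cannot remove the factor $\sqrt R$ from this schedule for the classification loss.

This count concerns the schedule only. No bound is claimed on the work needed to reach a stable central point at each $\alpha$, and the running time analysis of [1] is not used.

## 5 Examples

The first example shows that the standard barrier can lose almost every model, however small the steps are, and from an optimal start.

**Theorem 10** *For all large $M$ there are $N\in[M/2,M]$ distinct, equally likely samples in $\mathbb R^3$ with the following property. Take the classification loss and the barrier $B_0$. Start Algorithm 1 at $\alpha=NM^2$ from any global minimizer of $F_\alpha$. Then $q_m\to0$ for all but $O(\log M)$ models.*

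Since $N\le M$, the optimal error for these data is zero.

**Proof:** Write $a=\alpha/N$, so that initially $a=M^2$. Let $\Lambda(\omega)$ be the average of $\log\|z-\omega\|^2$ over the unit sphere. It is continuous and radial, with $\Lambda(0)=0$. In the open ball its Laplacian is the average of $2/\|z-\omega\|^2$, so its radial derivative is positive away from the origin. Let $3\kappa>0$ be its value at radius $1/2$.

Choose $k=\Theta(\log M)$ sites on the sphere, with $\log(eM^2)\le\kappa k$. Take them separated by $\Omega(k^{-1/2})$ and asymptotically equidistributed. Points spaced evenly along evenly spaced parallels will do. Place $\lfloor M/k\rfloor$ distinct samples on the sphere within $1/M$ of each site. Below, $o(1)$ refers to $M\to\infty$.

*The initial point.* Up to a constant, $F_\alpha=\sum_{j,m}(aQ_{jm}d_{jm}-\log Q_{jm})$, where $Q_{jm}=Q(m|j)$. Each term is at least $\max\{0,1+\log(ad_{jm})\}$. Hence

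$$F_\alpha\ge N\sum_m\big(1+\log a+P(\omega_m)\big),\qquad P(\omega)=\frac1N\sum_j\log\max\Big\{d_j(\omega),\frac1{ea}\Big\}. \tag{9}$$

Uniformly on the unit ball, $P\ge\Lambda-\kappa-o(1)$. To see this, first truncate at a fixed $\eta\in(0,1)$ in place of $1/(ea)$. Equidistribution then gives the lower bound $\Lambda-o(1)$. Restoring the true truncation costs at most $\log(ea)/k\le\kappa$ at the nearest site. By separation, the samples at the $i$th nearest site, $i\ge2$, have $d_j(\omega)\ge ci/k$ for a constant $c>0$. Together they cost at most $k^{-1}\sum_i\log^+(\eta k/(ci))\le\eta/c$. Now let $\eta\to0$.

Since $P(0)=0$, the minimum $P^\circ$ of $P$ on the ball is attained at some $\|\omega^\circ\|<1/2$. Moreover $P^\circ\ge-\log4$, and $P\ge P^\circ+\kappa$ for $1/2\le\|\omega\|\le1$.

For comparison, put one mean at each site and the others at $\omega^\circ$. Set $Q_{jm}=1/(ad_{jm})$, except that the model at the sample's own site receives the remaining probability $1-O(Mk/a)$. Every term belonging to a model at a site is at most $1+\log(4a)$. Therefore

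$$\min F_\alpha\le NM(1+\log a+P^\circ)+Nk\log16. \tag{10}$$

At a global minimizer the means are centroids, so they lie in the unit ball. By (9) and (10), all but $O(k)$ of them lie in the ball of radius $1/2$.

Each site also has a mean within $r=k^{-3}$. Otherwise its samples alone would contribute at least $(N/k)ar^2/4$, which exceeds the bound $O(NM\log M)$ in (10).

*The iteration.* Suppose each site has a mean within $r$, and $a\ge M^2$. The bound on the Newton decrement says that, for some multipliers $\ell_j$,

$$aQ_{jm}(d_{jm}+\ell_j)=1+\epsilon_{jm},\qquad\textstyle\sum_{j,m}\epsilon_{jm}^2\le1/4 .$$

Positivity gives $\ell_j>-4r^2$. A model with $Q_{jm}\ge1/M$ gives $\ell_j\le3M/(2a)\le r^2$.

Consider a mean within $r$ of a site. Its weights $aQ_{jm}$ are at least $1/(10r^2)$ at that site and $O(k)$ elsewhere. Its new centroid is therefore within $1/M+O(k^2r^2)\le r$ of the site.

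Consider next a mean with $\|\omega\|\le1/2$. Since $N^{-1}\sum_j|\epsilon_{jm}|\le1/(2\sqrt N)$, its new centroid is $T(\omega)+o(1)$, uniformly in $\omega$ and $a$. Here $T(\omega)$ is the centroid of the sphere under the weight $\|z-\omega\|^{-2}$. By symmetry and reflection, $T(\omega)$ is a nonnegative multiple of $\omega$. Also, $\nabla\Lambda(\omega)$ is a positive multiple of $\omega-T(\omega)$, so $\|T(\omega)\|<\|\omega\|$ for $\omega\ne0$. By compactness, the new centroid lies in the ball of radius $1/2$ when $M$ is large.

All these regions are convex, so damped updates preserve them. Every model that starts in the inner ball stays there, and its mass is $O(1/a)\to0$. □

The second example concerns the network of [1] exactly as stated, without intercepts. It applies even to barriers that couple the models.

**Theorem 11** *Take the network loss with $R=1$, $N=M=3$ and $p_j=1/3$. For every $\vartheta$-barrier $B$ on the relative interior of the feasible polytope, there are data for which an endpoint loses a model.*

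**Proof:** Let the samples $(z,y)$ be $(1/A,1)$, $(A-1,0)$ and $(A+1,0)$, with $A$ large. The unique best fit $(\phi,\omega)$ to the first sample is $(A,1/A)$. The unique best fit to the other two is $(0,A)$. Restrict $(\theta_1,\theta_2)$ to a small closed ball $\mathcal A$ about this pair, and $\theta_3=(\phi,\omega)$ to the closed unit disk.

Let $g_j$ be the excess of model 3's loss on sample $j$ over the better of the first two. Choose $A$ large and then $\mathcal A$ small so that, with errors at most $1/(100\vartheta)$,

$$\log g_1\approx\log(1+\omega^2),\qquad \log g_2,\ \log g_3\approx2\log A+\log(1+\phi^2).$$

Fix $\theta_1,\theta_2$, and regard $G_\alpha$ as a function of $g$ on a compact box in the positive orthant. Then $\partial G_\alpha/\partial\log g_j=\alpha g_jx_{j3}$. Applying (B2) to the optimal vertex gives $\alpha g_jx_{j3}\le\vartheta$. It also shows that all shares of non-best models are $O(1/\alpha)$.

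For a lower bound, let $f(t)$ be the value of $B$ after moving mass $t$ of sample $j$ from its best model to model 3. Write $\xi=x_{j3}$. Stationarity gives $f'(0)=-\alpha g_j$. By (B1), $f''(t)\ge(t+\xi)^{-2}$, and by (B2), $f'(\xi)\le O(1)$. Integrating over $[0,\xi]$ gives $\alpha g_j\xi\ge1/2-O(\xi)\ge1/3$ for large $\alpha$.

Now integrate along a segment in $\log g$. The value of $G_\alpha$ with $\theta_3$ on the unit circle exceeds its value with $\theta_3=0$ by at least $\frac13\log2-\frac6{100}>0$. A minimizer over the restricted set therefore has $\theta_3$ in the open disk.

As in Lemma 6, the minimizing $(\theta_1,\theta_2)$ tends to the center of $\mathcal A$. The minimizers thus give stable central points, and a subsequence converges to an endpoint with $q_3=0$ and $\bar d=2/3$. □

## 6 Summary

Whether IP training keeps its models depends on the loss and on the dimension.

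| Loss | Barrier under which no endpoint loses a model |
|---|---|
| Output (inputs not all zero) | Standard barrier, for every $R$ |
| Classification, $R\le2$ | Standard barrier |
| Classification, $R\ge3$ | Parameter $NR/2$ per model, asymptotically optimal |
| Network with intercepts | Parameter $N(R+1)/2$ per model suffices |
| Network without intercepts | None, already for $R=1$ and $N=M=3$ |

For the classification loss, $NR/2$ is also the asymptotic threshold for all endpoints to be local minima of the $k$-means objective $h$.

Two questions remain open. Theorem 9 concerns per-model barriers, and a barrier that couples the models might have a smaller total parameter. The positive results concern stable central points, and it is not shown here that Algorithm 1 tracks such points from almost every start.
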